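# A Thinner Slice of the Privacy Cake: Optimal Sample Sizes for Platform-supported Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can let outsiders audit its relevance estimator while giving users differential privacy. Imana, Korolova and Heidemann showed that $\frac{8}{\alpha^2}\ln\frac{3|A||Y|}{\delta}$ participants per group suffice for an equality-of-opportunity audit with groups $A$, scores $Y$, tolerance $\alpha$, failure probability $\delta$ and privacy parameter $\epsilon>\alpha/2$. This is between 4 and 6.34 times their non-private bound. We first show that $\frac{2}{\alpha^2}\ln\frac{3|A|}{\delta}$ participants suffice, which is below even their non-private bound. Second, we determine the optimal sample size over all private mechanisms, up to a factor $1+o(1)$ as $\alpha,\delta\to0$, uniformly in $\epsilon$, $|A|$ and $|Y|$. For $\epsilon\ge\alpha/2$, the asymptotic cost of privacy is at most a factor of 1.35. It equals $4/3$ for two groups at $\epsilon=\alpha/2$. Third, we determine the optimal leading constant when the platform must return a full histogram for each group and $|Y|\le1/\alpha$. The optimal mechanism uses correlated noise, and can strictly improve on the Laplace histogram.

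## 1 Introduction

Relevance estimators decide which users of a social media platform see a job ad. To learn whether an estimator treats demographic groups alike, an auditor needs information about its scores, and these scores depend on private data. Imana, Korolova and Heidemann [1] proposed that the auditor recruit participants and that the platform return differentially private (DP) histograms of their scores. Participants are hard to recruit. How many does an audit need, and how many of those are needed because of privacy?

The main theorem of [1] gives a sufficient sample size. We describe the questions it leaves open in §2, and answer them under the same fairness metric and the same definition of privacy.

Our first contribution is *a smaller explicit sample size that does not depend on the number of scores* (§4.2). It improves the bound of [1] by more than a factor of four for every choice of parameters, and it extends to continuous scores. In the worked example of [1], the requirement falls from 1,879 participants per group to 188.

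Our second contribution is *the exact asymptotic cost of privacy* (§4.2). We prove a lower bound for every private mechanism that matches our upper bound in the leading constant, for every $\epsilon$ and any number of groups.

These two results let the platform report the fairness gap directly. Our third contribution is *the optimal sample size for the original interface*, in which each group's histogram is returned separately (§4.3). This takes a new noise distribution and a counting argument that shows no other mechanism does better.

## 2 The Need for a Sharper Sample-Size Bound

The proof of Theorem 1 in [1] shows that, with probability $1-\delta$, every noisy score frequency is within $\alpha/2$ of its population value. The measured fairness gap is then within $\alpha$ of the true gap. The theorem compares its sample size with the non-private bound $\frac{2}{\alpha^2}\ln\frac{2|A||Y|}{\delta}$, and bounds the ratio $S_{dp}$ by 6.34. This analysis has three limitations.

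**No lower bounds:** A ratio of two sufficient sample sizes does not measure the cost of privacy, because either size may be loose.

**Restricted parameters:** The theorem excludes $\epsilon\le\alpha/2$. Its bound also grows with $|Y|$, so it gives no guarantee for continuous scores.

**One mechanism:** Only independent Laplace noise is analyzed. Other mechanisms may answer the same query from fewer participants.

## 3 Two Privacy-preserving Auditing Mechanisms

We next describe our mechanisms and verify their privacy. Their accuracy is the subject of §4.

### 3.1 Overview and Context

Write $k=|A|\ge2$ and $m=|Y|\ge2$. The auditor uploads $n$ qualified participants from each group, and the platform scores them. A database is a collection of (group, score) records. Let $c_{a,y}$ count the records with group $a$ and score $y$, and let $c_a=\sum_yc_{a,y}$.

As in [1], a mechanism is $\epsilon$-DP if adding or removing one record changes the probability of any output event by a factor of at most $e^\epsilon$ [2]. Our mechanisms take $n$ as a public parameter and are private on databases of every size. Our lower bounds use only the weaker property that changing one score changes probabilities by a factor of at most $e^{2\epsilon}$.

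### 3.2 Platform Returns a Noisy Gap

The platform computes
$$\max_{a,b,y}\ \big[(c_{a,y}-c_a/2)-(c_{b,y}-c_b/2)\big]$$
and adds Laplace noise $Z$ of scale $1/(2\epsilon)$. One record changes each centered count of its group by $1/2$ and affects no other group. The maximum therefore has sensitivity $1/2$, and the release is $\epsilon$-DP. The platform needs to know which uploaded list a participant is on, but not which demographic the list represents.

### 3.3 Platform Returns Histograms with Correlated Noise

This mechanism treats each group separately, so we write $c_y$ for the counts and $c$ for their total. Its parameters are a rate $\lambda\in(0,\epsilon)$ and widths $w_y\ge0$ with $\sum_ye^{-\lambda w_y}\le1/2$. Put
$$\gamma=2(\epsilon-\lambda),\qquad s=\lambda+\gamma=2\epsilon-\lambda .$$
The platform draws $\xi=(\xi_*,(\xi_y)_{y\in Y})$ with density proportional to
$$\exp\Big(-\lambda\sum_y|\xi_y|-\gamma\psi(\xi)\Big),\qquad \psi(\xi)=\max_y\big(|\xi_y-\xi_*|-w_y\big)_+ .\tag{1}$$
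It releases $c/2+\xi_*$ and every $c_y+\xi_y$.

Adding a record shifts one $c_y$ by 1 and shifts $c/2$ by $1/2$. At a fixed output, the sum in (1) changes by at most 1 and $\psi$ changes by at most $1/2$. The privacy loss is thus at most $\lambda+\gamma/2=\epsilon$.

The auditor knows that $c=n$, recovers $\xi_*$, and estimates the frequency of $y$ by
$$\hat P(y)=\frac{c_y+e_y}{n},\qquad e_y=\xi_y-\frac{\gamma}{s}\,\xi_* .\tag{2}$$
The first term of (1) controls the typical noise across many bins. The second spends the remaining budget on making outliers rarer.

## 4 Sample Size Required for Auditing with Privacy

### 4.1 Setup and Assumptions

**Setup and definitions:** Let $P_a$ be the score distribution of qualified members of group $a$, and let $\bar P_a$ be its empirical version. The fairness gap for equality of opportunity is
$$FG=\max_{a,b,y}|P_a(y)-P_b(y)|.$$
The empirical gap $EFG$ is defined in the same way from the $\bar P_a$. For continuous scores, following [1], the events $\{\text{score}=y\}$ are replaced by $\{\text{score}>y\}$, both here and in §3.2.

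**Definition 4.1.** A *gap audit* outputs $\hat G$ such that $\Pr[|\hat G-FG|>\alpha]\le\delta$ for all distributions $(P_a)$.

**Definition 4.2.** A *histogram audit* processes the groups separately, with independent randomness. It outputs $(\hat P_a)$ such that $\Pr[\max_{a,y}|\hat P_a(y)-P_a(y)|>\alpha/2]\le\delta$ for all $(P_a)$.

The audit of [1] is a histogram audit, and hence gives a gap audit. Under either definition, comparing the measured gap with $\alpha$ accepts when $FG=0$ and rejects when $FG>2\alpha$, each with probability at least $1-\delta$.

Let $n_{\rm gap}(\epsilon)$ and $n_{\rm hist}(\epsilon)$ be the least $n$ for which an $\epsilon$-DP audit of each kind exists. The value $\epsilon=\infty$ means no privacy constraint.

**Assumptions:** Scores are independent, and those in group $a$ have law $P_a$. If the recruited groups differ in size, the auditor takes $n$ to be the smallest size.

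The notation $o(1)$ refers to $\alpha,\delta\to0$, at any relative speed and uniformly in $k$, $m$ and $\epsilon$. In proofs, $\eta>0$ is a small constant that is sent to zero last. Terms written $o(\cdot)$ or $O_\eta(\cdot)$ may depend on $\eta$. The constants in $O(\eta)$ are absolute.

### 4.2 Result: Minimum Sample Size for Auditing the Gap

Put $L=\ln(2/\delta)$ and $K=\ln\binom k2$, and define
$$u_n(\kappa)=\max_{0\le x\le L}\left[\sqrt{\frac{\kappa+x}{n}}+\frac{L-x}{2n\epsilon}\right].$$
The variable $x$ divides the exponent $L$ between sampling error and privacy noise. Let $N_{\rm gap}(\epsilon)$ be the real number $n$ that solves
$$u_n(K)+u_n(0)=2\alpha .$$

**Theorem 1.**

(a) *For all parameters, an $\epsilon$-DP gap audit exists whenever*
$$u_n(K)+u_n(0)+\sqrt{2/n}\le2\alpha.\tag{3}$$
*For $\epsilon\ge\alpha/2$, it suffices that*
$$n\ge\frac{2}{\alpha^2}\ln\frac{3|A|}{\delta}.\tag{4}$$

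(b) *For all $\epsilon\in(0,\infty]$, we have $n_{\rm gap}(\epsilon)=(1+o(1))N_{\rm gap}(\epsilon)$.*

(c) *The cost of privacy $S_{dp}=n_{\rm gap}(\epsilon)/n_{\rm gap}(\infty)$ is at most $1.35+o(1)$ for $\epsilon\ge\alpha/2$, and is $1+o(1)$ for $\epsilon\ge2\alpha$. For two groups and any $\epsilon$,*
$$S_{dp}=\frac{1+o(1)}{1-(1-\epsilon/\alpha)_+^2}.$$

*All three parts hold for continuous scores, with $2/\sqrt n$ in place of $\sqrt{2/n}$ in (3) and $4|A|$ in place of $3|A|$ in (4).*

We first bound the two sources of error together. We then state the matching lower bound, and finally compare the private and non-private cases.

**Lemma 4.1.** *Suppose $\mathbb Ee^{2n\theta V}\le e^{\kappa+n\theta^2}$ for all $\theta>0$. Let $Z$ be an independent Laplace variable of scale $1/(2\epsilon)$. Then $\Pr[V+Z/n>u_n(\kappa)]\le e^{-L}$.*

*Proof.* Let $r$ be the point of $[\sqrt{\kappa/n},\sqrt{(\kappa+L)/n}]$ nearest to $\epsilon$. Put $\theta=\min(r,\epsilon)$, $x=nr^2-\kappa$ and $u=r+(L-x)/(2n\epsilon)$, so that $u\le u_n(\kappa)$.

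Since $\theta\le\epsilon$, we have $\Pr[Z/n>v]\le e^{-2n\theta v}$ for every real $v$. Conditioning on $V$ and then applying Jensen's inequality gives
$$\Pr[V+Z/n>u]\le e^{-2n\theta u}\big(\mathbb Ee^{2nrV}\big)^{\theta/r}\le\exp\Big(-\frac\theta\epsilon(L-x)-\frac\theta r\,x\Big).$$
If $\theta<\epsilon$, then $x=L$ and $\theta=r$. If $\theta<r$, then $x=0$ and $\theta=\epsilon$. Otherwise $\theta=r=\epsilon$. In each case the exponent is $-L$. ∎

**Lemma 4.2.** *Every $\epsilon$-DP test that distinguishes $FG=0$ from $FG>2\alpha$, with both error probabilities at most $\delta$, needs $n\ge(1-o(1))N_{\rm gap}(\epsilon)$. This holds even for binary scores.*

**Lemma 4.3.** *The ratio $N_{\rm gap}(\epsilon)/N_{\rm gap}(\infty)$ is at most $1.35$ for $\epsilon\ge\alpha/2$, and equals 1 for $\epsilon\ge2\alpha$. For $k=2$, we have $N_{\rm gap}(\epsilon)=L/\big(\alpha^2-(\alpha-\epsilon)_+^2\big)$.*

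We prove these two lemmas in Appendices A and B.

*Proof of Theorem 1.* Divided by $n$, the release of §3.2 is $EFG+Z/n$. Define
$$V_{ab}=\max_y|(\bar P_a-P_a)(y)-(\bar P_b-P_b)(y)|.$$
Bounding the squared maximum by the sum of squares gives $\mathbb EV_{ab}\le\mu:=\sqrt{2/n}$.

McDiarmid's inequality [3] states that if a function $f$ of independent variables changes by at most $d_i$ with its $i$-th argument, then $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2\sum_id_i^2/8}$. Here $V_{ab}$ has $2n$ arguments, each with $d_i=1/n$. Summing over pairs shows that $V=\max_{a\ne b}V_{ab}-\mu$ satisfies Lemma 4.1 with $\kappa=K$. Moreover, $EFG-FG\le V+\mu$.

For the other direction, fix $a,b,y$ with $P_a(y)-P_b(y)=FG$. Then
$$FG-EFG\le FG-(\bar P_a(y)-\bar P_b(y)),$$
and the right side satisfies Lemma 4.1 with $\kappa=0$. So, with probability at least $1-2e^{-L}=1-\delta$,
$$-u_n(0)\le EFG+Z/n-FG\le u_n(K)+\mu .$$
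Under (3), this interval has length at most $2\alpha$. The auditor obtains $\hat G$ by subtracting its midpoint from $EFG+Z/n$.

Now let $\epsilon\ge\alpha/2$. The inequality $\sqrt v\le v/\alpha+\alpha/4$ gives
$$u_n(\kappa)\le\frac{\kappa+L}{n\alpha}+\frac\alpha4.\tag{5}$$
Also $\mu\le\mu^2/(2\alpha)+\alpha/2$. Hence (3) holds once $n\alpha^2\ge K+2L+1$. Since $K+2L+1\le\ln(2ek^2/\delta^2)\le2\ln(3k/\delta)$, this proves (a).

For (b), note that $\mu=o(u_n(0))$, because $u_n(0)\ge\sqrt{L/n}$. Also $u_{cn}\le u_n/\sqrt c$ for $c\ge1$. Thus (3) holds at some $n=(1+o(1))N_{\rm gap}$, and Lemma 4.2 gives the converse. Part (c) follows from (b) and Lemma 4.3.

For continuous scores, Massart's inequality [4] states that an empirical distribution function has uniform error above $v$ with probability at most $2e^{-2nv^2}$. We may therefore take $\mu=2/\sqrt n$, which replaces $2e$ by $2e^2<16$ above. If the supremum in $FG$ is not attained, we take a limit over triples $(a,b,y)$. Nothing else changes. ∎

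The example in [1] has $\alpha=0.2$, $\delta=0.05$, $k=2$ and $m=100$. It calls for 1,879 participants per group with privacy, and 450 without. For any $\epsilon\ge0.1$, inequality (5) shows that (3) holds at $n=188$.

### 4.3 Result: Minimum Sample Size for Auditing with Histograms

An auditor may want the whole score distribution, for example to apply several fairness metrics. Put $t=\alpha/2$, $\Lambda=\ln(k/\delta)$ and $M=\ln m$. Define
$$H_s(t)=\max_{0\le\theta\le s}\Big(\theta t-\frac{\theta^2}{8}\Big)=\begin{cases}st-s^2/8,&s\le4t,\\ 2t^2,&s\ge4t,\end{cases}$$
$$N_{\rm hist}(\epsilon)=\min_{0<\lambda\le\epsilon}\ \max\left\{\frac{\Lambda}{H_{2\epsilon-\lambda}(t)},\ \ \frac1t\Big(\frac M\lambda+\frac{\Lambda}{2\epsilon-\lambda}\Big)\right\}.\tag{6}$$
The first term comes from bins of large probability, which have the most sampling error. The second comes from the many bins of small probability.

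**Theorem 2.** *For all $k$, $m$ and $\epsilon\in(0,\infty)$, we have $n_{\rm hist}(\epsilon)\le(1+o(1))N_{\rm hist}(\epsilon)$. If $m\le1/\alpha$, then*
$$n_{\rm hist}(\epsilon)=(1+o(1))N_{\rm hist}(\epsilon).$$
*For larger $m$, the upper bound is optimal up to an absolute constant factor once $\alpha$ and $\delta$ are small.*

The upper bound rests on the next lemma. It shows that, beyond an offset, the error in (2) decays at rate $2\epsilon-\lambda$. Laplace noise decays only at rate $\epsilon$.

**Lemma 4.4.** *For the mechanism of §3.3, every $y$ and every $\eta\in(0,1)$,*
$$\mathbb E\exp\big((1-\eta)(s|e_y|-\gamma w_y)\big)\le\frac{2(1+\gamma w_y)}{\eta^2}.$$

*Proof.* Since $se_y=\lambda\xi_y+\gamma(\xi_y-\xi_*)$, we have $s|e_y|-\gamma w_y\le\lambda|\xi_y|+\gamma\psi$. Let $\mathbb E_0$ denote expectation over independent Laplace variables $(\xi_{y'})_{y'\in Y}$ of scale $1/\lambda$. By (1), the expectation in the lemma is at most
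$$\frac{\mathbb E_0\big[e^{(1-\eta)\lambda|\xi_y|}\int e^{-\eta\gamma\psi}\,d\xi_*\big]}{\mathbb E_0\big[\int e^{-\gamma\psi}\,d\xi_*\big]}.$$
Under $\mathbb E_0$, all the inequalities $|\xi_{y'}|\le w_{y'}$ hold together with probability at least $1/2$. In that event $\psi\le|\xi_*|$. So the denominator is at least $1/\gamma$.

Since $\psi\ge(|\xi_y-\xi_*|-w_y)_+$, the integral in the numerator is at most $2w_y+2/(\eta\gamma)$. Finally, $\mathbb E_0e^{(1-\eta)\lambda|\xi_y|}=1/\eta$. ∎

Appendix C chooses the widths and completes the upper bound. Appendix D proves the lower bounds.

We compare Theorem 2 with the Laplace histogram in two regimes.

**The range of [1]:** For $\epsilon\ge\alpha/2$, we have $N_{\rm hist}\le4(M+\Lambda)/\alpha^2$, which is below half the bound of [1]. To check this at $\epsilon=t$, take $\lambda=t$ if $M\ge\Lambda/7$ and $\lambda=0.8t$ otherwise.

**Strong privacy:** For $\epsilon=o(\alpha)$, we have $H_{2\epsilon-\lambda}(t)=(1-o(1))(2\epsilon-\lambda)t$. Minimizing (6) then gives
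$$N_{\rm hist}=\frac{1+o(1)}{\alpha\epsilon}\times\begin{cases}(\sqrt M+\sqrt\Lambda)^2,&M\le\Lambda,\\ 2(M+\Lambda),&M\ge\Lambda.\end{cases}$$
Given the data, each of the $km$ Laplace-perturbed bins of [1] fails independently with probability at least $e^{-n\epsilon t}$. That mechanism therefore needs $(2-o(1))(M+\Lambda)/(\alpha\epsilon)$ participants per group. For $m\le1/\alpha$, this matches the optimum when $M\ge\Lambda$. It exceeds the optimum by a factor approaching 2 as $M/\Lambda\to0$.

## 5 Related Work

**Sample sizes for fairness audits:** The auditing framework, its use of the fairness gap and the question of the factor $S_{dp}$ are due to Imana et al. [1]. Their non-private analysis follows Segal et al. [5]. Monteiro Paes et al. [6] prove non-private lower bounds for testing a maximum gap over many groups. We know of no earlier work that gives optimal constants for the private audit.

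**Exact exponents under privacy:** The closest technical work is that of Azize et al. [7] on private Bernoulli bandits. They identify the exponent $\inf_z\{\epsilon|z-x|+\mathrm{kl}(z,y)\}$ and bound sampling error and Laplace noise jointly. Their lower bound uses an intermediate distribution. Jacobsen et al. [8] obtain the corresponding rate for general simple hypotheses, building on Canonne et al. [9].

Lemmas 4.1 and A.1 adapt these ideas and the coupling method of Acharya et al. [10]. Our two-group formula is the quadratic form of that exponent. Theorem 1 adds the supremum over scores and the sharp dependence on a growing number of groups. For the latter we use the classical device of planting a signal at a random position.

**Private histograms:** Packing arguments give the order of the maximum error of a private histogram [11, 12]. Noise with a norm in its exponent is due to Hardt and Talwar [11]. Steinke and Ullman [13] use the maximum norm, and the correction of outliers, to improve on independent noise for marginals. Density (1) combines these ideas with Laplace noise. Centering counts to halve their sensitivity is standard; see Kulesza et al. [14]. It is also known that sampling error in the maximum norm does not grow with the alphabet [15].

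To our knowledge, formula (6) and its lower bound are new. The double counting in Appendix D borrows the switching method of combinatorial enumeration.

## 6 Implications and Future Work

For an auditor who needs only the gap, privacy at the levels considered in [1] asymptotically adds at most 35% to the best possible sample size. Conditions (3) and (4) hold for finite samples and can be used to plan an audit.

Our optimality statements are asymptotic and concern pure DP. We have not optimized the lower-order terms in Theorem 2, so it does not give numerical recommendations for small audits. We also leave open the leading constant for histogram audits with $m>1/\alpha$, where the average bin has less mass than the tolerance.

## 7 Conclusion

We determined the sample size of a private equality-of-opportunity audit to first order, for all privacy levels and any number of groups. We did the same for audits that return histograms with at most $1/\alpha$ bins. Both kinds of audit need fewer participants than the earlier bound required.

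## Appendix A: Number of Samples Required by Any Gap Audit

We prove Lemma 4.2 by moving between distributions in two steps. The first uses privacy, and the second uses a likelihood ratio.

**Lemma A.1.** *Let $S$ and $S'$ be coupled databases with the same group sizes, where $S'\sim Q'$. Suppose that, with probability at least $3/4$, they differ in at most $d$ scores and $Q'(S')\le e^DQ''(S')$. If an output event has probability at least $1/2$ on input $S$, then it has probability at least $\frac14e^{-2\epsilon d-D}$ under $Q''$.*

*Proof.* Let $\varphi$ be the probability of the output event as a function of the database. Let $G$ be the event in the hypothesis. Then
$$\mathbb E_{Q''}\varphi\ge e^{-D}\,\mathbb E[\varphi(S')1_G]\ge e^{-D-2\epsilon d}\,\mathbb E[\varphi(S)1_G]\ge\tfrac14e^{-D-2\epsilon d}.\qquad∎$$

*Proof of Lemma 4.2.* Write $N=N_{\rm gap}(\epsilon)$, and suppose that $n\le(1-\eta)N$.

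**Hard instances.** Choose disjoint sets $A_1,A_2\subset A$, each of size $k'=\lfloor k/2\rfloor$. Under $Q_v^{ab}$, scores are Bernoulli with mean $(1+v)/2$ in group $a$, mean $(1-v)/2$ in group $b$, and mean $1/2$ elsewhere. The fairness gap is $v$. Let $Q_v$ be the average of $Q_v^{ab}$ over $(a,b)\in A_1\times A_2$.

Let $x_1$ and $x_2$ attain the maxima in $u_N(K)$ and $u_N(0)$. Put
$$r_1=(1+\alpha)\sqrt{\frac{K+x_1}{N}},\qquad r_2=(1+\alpha)\sqrt{\frac{x_2}{N}},\qquad d_i=(1+\alpha)\frac{L-x_i}{2N\epsilon}.$$
The sum $v^*=r_1+d_1+d_2+r_2$ equals $2\alpha(1+\alpha)>2\alpha$. If some $d_i>0$, then $x_i<L$, and the first-order condition at $x_i$ gives $\epsilon\le r_i/(1+\alpha)\le2\alpha$.

**Two estimates.** First, changing $v$ by $d_i$ can be coupled so that a $\mathrm{Binomial}(2n,d_i/2)$ number of scores change. Multiplied by $2\epsilon$, this number has mean at most $(1-\eta)(1+\alpha)(L-x_i)$. Its variance is at most $4\alpha$ times its mean. By Chebyshev's inequality, with probability at least 0.99 it is at most
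$$(1-\eta/2)(L-x_i)+O_\eta(1).\tag{7}$$
If $d_i=0$, no score changes and privacy is not used.

Second, consider one group and two Bernoulli means $1/2+O(\alpha)$ that differ by $r/2$. Under the first law, the log-likelihood ratio of the first law to the second has mean $(1/2+o(1))nr^2$ and variance $O(nr^2)$. With probability at least 0.99, it is therefore at most
$$\tfrac12(1+\eta/4)nr^2+O_\eta(1).\tag{8}$$

Now set $v=r_1+d_1$.

**Case 1: the test rejects with probability at least $1/2$ under $Q_v$.** Couple $Q_v$ to $Q_{r_1}$ using the same pair $(a,b)$. The likelihood ratio factors as
$$\frac{Q_{r_1}}{Q_0}=\Big(\frac1{k'}\sum_{a\in A_1}W_a\Big)\Big(\frac1{k'}\sum_{b\in A_2}W_b\Big),$$
where each $W$ is the likelihood ratio for a single group.

In each factor, the terms of the unshifted groups have mean 1. By Markov's inequality, they contribute at most 100 with probability at least 0.99. The shifted group obeys (8). Since $k'\ge e^{K/2}/3$, the logarithm of the product is at most $(1-\eta/2)x_1+O_\eta(1)$ with probability at least 0.96.

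By (7) and Lemma A.1, the test rejects under $Q_0$ with probability at least $\exp(-(1-\eta/2)L-O_\eta(1))$.

**Case 2: otherwise.** For some pair $(a,b)$, the test accepts with probability at least $1/2$ under $Q_v^{ab}$. Apply Lemma A.1 with $Q'=Q^{ab}_{v+d_2}$ and $Q''=Q^{ab}_{v^*}$. By (8), we may take $D=(1-\eta/2)x_2+O_\eta(1)$. Together with (7), this shows that the test accepts under $Q_{v^*}^{ab}$ with probability at least $\exp(-(1-\eta/2)L-O_\eta(1))$.

In both cases an error probability exceeds $\delta=2e^{-L}$ once $L$ is large. This is a contradiction. ∎

## Appendix B: Upper Bound on the Increase in Sample Size

*Proof of Lemma 4.3.* Without privacy,
$$N_{\rm gap}(\infty)=\frac{(\sqrt L+\sqrt{K+L})^2}{4\alpha^2}.$$
At this value of $n$ we have $\sqrt{(K+L)/n}\le2\alpha$. So for $\epsilon\ge2\alpha$, both maxima occur at $x=L$, and the ratio is 1.

For $k=2$, the defining equation is $u_n(0)=\alpha$. Here $u_n(0)$ equals $\sqrt{L/n}$ if that quantity is at most $\epsilon$, and equals $L/(2n\epsilon)+\epsilon/2$ otherwise. Solving gives the stated formula.

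For the bound 1.35, monotonicity lets us take $\epsilon=\alpha/2$. Set $n=1.35N_{\rm gap}(\infty)$, $l=L/(n\alpha^2)$ and $\rho=\sqrt{K/(n\alpha^2)}$. Then
$$\sqrt l+\sqrt{l+\rho^2}=\sigma:=2/\sqrt{1.35},$$
so $\rho\le\sigma$ and $2l=(\sigma-\rho^2/\sigma)^2/2$.

Let $\phi(\rho)=\max_{x\ge0}(\sqrt{\rho^2+x}-x)$. This equals $\rho^2+1/4$ for $\rho\le1/2$, and equals $\rho$ otherwise. We obtain
$$\frac{u_n(K)+u_n(0)}{\alpha}\le2l+\frac14+\phi(\rho)=\frac14+\frac{\sigma^2}2+\phi(\rho)-\rho^2+0.16875\rho^4=:F(\rho).$$

For $\rho\le0.57$, the bound $\phi(\rho)-\rho^2\le1/4$ gives $F(\rho)<1.9994$. On $[0.57,\sigma]$, the derivative $F'(\rho)=1-2\rho+0.675\rho^3$ is convex and is negative at $0.57$. So $F$ is largest at an endpoint of this interval, and $F(\sigma)=1/4+\sigma<1.98$. Thus $F<2$ throughout, and $N_{\rm gap}(\alpha/2)\le n$. ∎

## Appendix C: Number of Samples Sufficient for a Histogram Audit

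We prove the upper bound in Theorem 2. Here and in Appendix D we use the following elementary properties of $H$:

- $H_s(t)=\min_{0\le w\le t}[sw+2(t-w)^2]\le\min(st,2t^2)$.
- $H_{cs}(t)\ge cH_s(t)$ for $c\le1$, and $H_s(ct)\le c^2H_s(t)$ for $c\ge1$.
- The inverse in $t$ is $H_s^{-1}(v)=\min_{0<\theta\le s}(v/\theta+\theta/8)$, which is convex in $s$.

*Proof.* We have $N_{\rm hist}(\epsilon/(1+\eta))\le(1+\eta)N_{\rm hist}(\epsilon)$. It therefore suffices to construct a $(1+\eta)\epsilon$-DP audit with $(1+O(\eta))N_{\rm hist}(\epsilon)$ samples.

Move the optimal $\lambda$ in (6) to the nearest point of $[\eta\epsilon,(1-\eta)\epsilon]$. This increases the maximum in (6) by a factor of at most $1+O(\eta)$. Let $n$ be at least $1+C\eta$ times the new maximum, where $C$ is a large absolute constant. In particular,
$$n\ge\frac{\Lambda}{2t^2},\qquad n\epsilon\ge\frac{M+\Lambda}{2t}.\tag{9}$$

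**The mechanism.** In each group, first add Laplace noise of scale $1/(\eta\epsilon)$ to every count. Let $B$ be the set of bins whose noisy count is at least $2\eta^2n$. Then run the mechanism of §3.3 with
$$w_y=\frac{\ln(4|B|)}{\lambda}\quad(y\in B),\qquad w_y=\frac{\ln(4m)}{\lambda}\quad(y\notin B).$$
By composition, this is $(1+\eta)\epsilon$-DP. We show that a group with score distribution $P$ fails with probability $o(e^{-\Lambda})$. A union bound over the $k$ groups then finishes the proof.

**Sampling error.** Bousquet's inequality [16] applies to $X=\sup_f\sum_{i=1}^nf(X_i)$, where the $X_i$ are i.i.d. and the functions $f$ are centered, bounded by 1 in absolute value and of variance at most $p$. It states that
$$\Pr\Big[X\ge\mathbb EX+\sqrt{2v(np+2\mathbb EX)}+v/3\Big]\le e^{-v}.$$
Apply it to the centered bin indicators and their negatives, with $v=2\Lambda$ and $\mathbb EX\le\sqrt n$. By (9), except with probability $e^{-2\Lambda}$,
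$$\max_{y:P(y)\le p}|\bar P(y)-P(y)|\le(\sqrt{8p}+o(1))\,t.\tag{10}$$
We use this with $p=1$ and with $p=3\eta^2$.

By (9), the first-stage noise is at most $\eta^2n/2$ in every bin, except with probability $me^{-\eta^3\epsilon n/2}=o(e^{-\Lambda})$. Outside these exceptional events,
$$\{y:P(y)\ge3\eta^2\}\subseteq B\subseteq\{y:P(y)\ge\eta^2\}.$$

**Bins outside $B$.** By (10), their sampling error is at most $5\eta t$. Here $\gamma w_y=O_\eta(M)$. Apply Lemma 4.4, Markov's inequality and a union bound over the bins. Except with probability $o(e^{-\Lambda})$, all these bins satisfy
$$s|e_y|\le\gamma w_y+(1+2\eta)(M+\Lambda).$$
Since $1+\gamma/\lambda=s/\lambda$, this gives
$$|e_y|\le(1+3\eta)\Big(\frac M\lambda+\frac\Lambda s\Big)\le(1-5\eta)nt.$$
The total error in these bins is therefore at most $t$.

**Bins in $B$.** Condition on the data and on a set $B\ni y$ with $|B|\le\eta^{-2}$. Then $\gamma w_y=O_\eta(1)$, so Lemma 4.4 gives $\mathbb Ee^{\theta|e_y|}=O_\eta(1)$ for $0\le\theta\le(1-\eta)s$. Over the data, we have $\mathbb Ee^{\pm\theta(c_y-nP(y))}\le e^{n\theta^2/8}$. Chernoff's bound now gives
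$$\Pr\big[y\in B,\ |B|\le\eta^{-2},\ |\hat P(y)-P(y)|>t\big]\le O_\eta(1)\,e^{-nH_{(1-\eta)s}(t)}=o(e^{-\Lambda}).$$
It remains to sum this over the at most $\eta^{-2}$ bins with $P(y)\ge\eta^2$. ∎

## Appendix D: Number of Samples Required by Any Histogram Audit

We prove the lower bounds in Theorem 2. The main step is to extract a rate $\lambda$ from an arbitrary mechanism, by measuring how quickly the number of bins with a given error falls as the error grows.

### D.1 Reduction to One Group

The groups fail independently, and their distributions can be chosen separately. So some group's mechanism has worst-case failure probability at most $-\ln(1-\delta)/k\le\delta':=2e^{-\Lambda}$. We study that mechanism.

Take the instances of Appendix A with two groups of size $\lceil n/2\rceil$. Flip the scores in the second group, pool the samples and keep $n$ of them. They are Bernoulli with mean $(1+v)/2$, so the mechanism estimates $v$ to within $\alpha$. The proof of Lemma 4.2 uses only these instances. Combining it with Lemma 4.3 and the identity $\alpha^2-(\alpha-\epsilon)_+^2=2H_{2\epsilon}(t)$ gives
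$$nH_{2\epsilon}(t)\ge(1-o(1))\Lambda.\tag{11}$$

**The case $m>1/\alpha$.** We use the usual packing argument [11, 12]. Label one score 0. For each other score $y$, let $P^{(y)}$ put mass $3t$ on $y$ and the rest on 0. With probability at least $3/4$, a sample from $P^{(y)}$ has at most $12nt$ nonzero scores.

By Lemma A.1, on the all-zero database the output is within $t$ of $P^{(y)}$ with probability at least $\frac14e^{-24\epsilon nt}$. These $m-1$ events are disjoint, so $n=\Omega(M/(\epsilon t))$. Taking $\lambda=\epsilon$ in (6) gives $N_{\rm hist}\le2\Lambda/H_{2\epsilon}(t)+M/(\epsilon t)$. With (11), this proves $n=\Omega(N_{\rm hist})$.

**The case $M<\eta\Lambda$.** Taking $\lambda=\sqrt\eta\,\epsilon$ in (6) gives $N_{\rm hist}\le(1+O(\sqrt\eta))\Lambda/H_{2\epsilon}(t)$. So (11) suffices.

From now on, assume that $m\le1/\alpha$ and $M\ge\eta\Lambda$. In particular, $M\to\infty$.

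### D.2 A Prior and Its Error Levels

Let $b=\lfloor\eta m\rfloor$. Draw $P$ on the scores $0,1,\dots,b$ from the Dirichlet distribution with parameters $(b,1,\dots,1)$. Let $x$ be the vector of sample counts, and let $z=n\hat P$. Given $x$, the variables $P$ and $z$ are independent.

Put $T=nt$, $\ell=\lceil\eta T\rceil$ and $J=\lceil T/\ell\rceil=O_\eta(1)$. By (11), $nt^2\to\infty$. Hence $b=o(\sqrt n)$ and $\sqrt n=o(\ell)$.

The *level* of bin $y$ is the integer nearest to $(z_y-x_y)/\ell$, with ties rounded up. Let $q(x,z)$ be the conditional probability that the mechanism fails, so that $\mathbb Eq\le\delta'$.

**Lemma D.1.**

(i) *If some bin has a level outside $[-J,J]$, then $q\ge1/2$.*

(ii) *If $|x_0/n-1/2|\le2\eta$ and bin 0 has level $j$ with $|j|\le J+1$, then for either sign,*
$$q\ge\tfrac12\exp\big(-(2+O(\eta))(J+1\mp j)^2\ell^2/n\big).$$

*Proof.* Given $x$, each $P(y)$ has a Beta distribution whose parameters sum to $n+2b$. Its mean is within $2b/n$ of $x_y/n$, and its variance is at most $1/(4n)$. So $|nP(y)-x_y|<\ell/2$ with probability $1-o(1)$. A level outside $[-J,J]$ means that $|z_y-x_y|\ge T+\ell/2$. This proves (i).

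For (ii), by (i) and symmetry it suffices to treat the upper sign with $|j|\le J$. The mechanism fails whenever $nP(0)<x_0-(J+\frac12-j)\ell$.

Let $n'=n+2b-2$ and $p_0=(x_0+b-1)/n'$. The standard bound $\binom{n'}{n'p_0}p_0^{n'p_0}(1-p_0)^{n'(1-p_0)}\ge(2n')^{-1/2}$ shows that the posterior density of $P(0)$ at $p$ is at least
$$\sqrt{n'/2}\;e^{-n'\,\mathrm{kl}(p_0,p)}.$$
Here $\mathrm{kl}$ is the Bernoulli relative entropy. Integrate over an interval of length $n^{-1/2}$ just inside the failure region. On that interval $|p-p_0|\le(J+1-j)\ell/n$ and $\mathrm{kl}(p_0,p)\le(2+O(\eta))(p-p_0)^2$. This gives (ii). ∎

Let $I=\{y\ge1:z_y\ge3T\}$. This set depends only on $z$. Call $(x,z)$ *good* if

1. $|x_0/n-1/2|\le\eta$;
2. every level lies in $[-J,J]$;
3. $|I|\ge b/2$.

The first condition fails with probability $o(1)$, since $b,n\to\infty$. The second fails with probability at most $2\delta'$, by Lemma D.1(i). For the third, each $y\ge1$ has $\Pr[P(y)<4t]\le8bt\le4\eta$. When the mechanism succeeds, every $y\ge1$ with $P(y)\ge4t$ belongs to $I$. By Markov's inequality, the third condition fails with probability at most $8\eta+\delta'$. Hence $(x,z)$ is good with probability at least $1/2$.

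Let $C_j$ count the bins of $I$ at level $j$, and put $g_j=\lceil\ln(1+C_j)\rceil$. Let $h$ be the level of bin 0. On good pairs, the profile $(h,(g_j)_j)$ takes at most $(2J+1)(M+2)^{2J+1}=e^{o(M)}$ values. Fix a profile such that the set $\mathcal E$ of good pairs with that profile has probability $e^{-o(M)}$.

Let $j_+$ and $j_-$ be the highest and lowest levels with $g_j>0$. Let $j_*$ maximize $g_j$, so that $g_{j_*}\ge M-O_\eta(1)$. Define
$$a_\pm=\max_{|j|\le J}(g_j-g_{j\pm1}),$$
and let $i_\pm$ attain these maxima. Telescoping from $j_*$ gives
$$a_\pm\,(|j_\pm-j_*|+1)\ge M-O_\eta(1).\tag{12}$$
In particular, $a_+$ and $a_-$ are at least a positive constant times $M$, where the constant depends on $\eta$.

### D.3 Moving Records Between Bins

Fix $z$. To *raise* a bin is to remove $\ell$ of its records, which increases its level by one. To *lower* a bin is to add $\ell$ records. We apply $r$ raises and $r$ lowerings to bins in $I\cup\{0\}$, where $r\le2J+1$. This preserves the sample size. All levels will stay in $[-J-1,J+1]$, so the counts stay nonnegative, by the definition of $I$ and the first goodness condition.

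Such a move changes at most $r\ell$ scores. By privacy, it multiplies the conditional density of $z$ by at least $e^{-r\beta}$, where $\beta=2\epsilon\ell$.

The marginal probability of $x$ is proportional to $\binom{x_0+b-1}{b-1}$. Its logarithm changes by $O(b/n)$ per unit change in $x_0$, and so by $O(bt)=O(1)$ over the move. The joint density of $(x,z)$ is thus multiplied by at least $e^{-r\beta-O(1)}$.

Suppose a family of moves gives each pair in $\mathcal E$ at least $U$ images, and gives each image at most $U'$ preimages in $\mathcal E$. Double counting at each $z$, and then integrating over $z$, gives
$$\Pr[\text{set of images}]\ge\frac{U}{U'}\,e^{-r\beta-o(M)}.\tag{13}$$

Consider lowering $r$ distinct bins of $I$ from level $i_-$, avoiding at most one given bin. Since $g_{i_-}\ge a_-\to\infty$, there are $\exp(rg_{i_-}-O_\eta(1))$ choices. In the image, the lowered bins are among the at most $e^{g_{i_--1}}+r+1$ bins of $I$ at level $i_--1$. So there are at most $\exp(rg_{i_--1}+O_\eta(1))$ ways to undo the step. It therefore contributes a factor of at least $\exp(ra_--O_\eta(1))$ to $U/U'$. In the same way, raising $r$ bins from level $i_+$ contributes at least $\exp(ra_+-O_\eta(1))$.

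We use three families of moves.

**One bin in each direction.** Raise a bin from level $i_+$, and lower a different bin from level $i_-$. The probability in (13) is at most 1, so
$$a_++a_-\le\beta+o(M).\tag{14}$$

**An extreme bin.** Raise the first bin of $I$ at level $j_+$ by $r=J+1-j_+$ levels, and lower $r$ other bins from level $i_-$. The raised bin can be identified in the image, because it is the only bin at level $J+1$. Every image has $q\ge1/2$, so the images have probability at most $2\delta'$. Applying (13) to this move and to its mirror image gives
$$(J+1\mp j_\pm)(\beta-a_\mp)\ge\Lambda-o(M).\tag{15}$$

**The heavy bin.** Raise bin 0 by $r$ levels, and lower $r$ bins from level $i_-$. Apply (13) and Lemma D.1(ii), and use $\mathbb Eq\le\delta'$. Together with the mirror image, this gives, for $1\le r\le J+1\mp h$,
$$r(\beta-a_\mp)+(2+O(\eta))\frac{(J+1\mp h-r)^2\ell^2}{n}\ge\Lambda-o(M).\tag{16}$$

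### D.4 Extracting the Rate

Define
$$\lambda_\pm=\frac{(1-\eta)a_\pm}{\ell},\qquad s_\pm=2\epsilon-\lambda_\mp,\qquad\lambda=\frac{\lambda_++\lambda_-}2,\qquad s=2\epsilon-\lambda=\frac{s_++s_-}{2}.$$
The slack $\eta a_\pm$ is at least a constant times $M$, so it absorbs the $o(M)$ terms in (14)–(16). In particular, (14) gives $0<\lambda\le\epsilon$ and $s_\pm>0$. We show that both terms of (6) at this $\lambda$ are at most $(1+O(\eta))n$.

**The second term.** By (12) and (15),
$$(|j_\pm-j_*|+1)\ell\ge\frac{(1-2\eta)M}{\lambda_\pm},\qquad(J+1\mp j_\pm)\ell\ge\frac{\Lambda}{s_\pm}.$$
The four left sides sum to $(2J+4)\ell=(2+O(\eta))nt$. By convexity of $v\mapsto1/v$,
$$\frac M\lambda+\frac\Lambda s\le(1+O(\eta))\,nt.$$

**The first term.** If $\epsilon>4t$, then $H_s(t)=2t^2=H_{2\epsilon}(t)$, and (11) gives the claim.

Otherwise, put $v_\pm=(J+1\mp h)\ell/n$, and take $w\in[0,v_\pm]$ minimizing $s_\pm w+2(v_\pm-w)^2$. In (16), use the least positive integer $r$ with $r\ell/n\ge w$. This gives
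$$\Lambda\le(1+O(\eta))\,nH_{s_\pm}(v_\pm)+2\epsilon\ell$$
for both signs. Since $H_s^{-1}$ is convex in $s$,
$$\min_\pm H_{s_\pm}(v_\pm)\le H_s\Big(\frac{v_++v_-}{2}\Big)\le(1+O(\eta))H_s(t).$$
Finally, $H_s(t)\ge H_\epsilon(t)\ge\epsilon t/2$, so $2\epsilon\ell=O(\eta)\,nH_s(t)$. Hence $\Lambda\le(1+O(\eta))\,nH_s(t)$.

We have shown that $N_{\rm hist}\le(1+O(\eta))n$. Letting $\eta\to0$ completes the proof of Theorem 2. ∎
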